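# Estimation of distributions from higher moments: a parity law for the infinite population Breeder Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Breeder Genetic Algorithm (BGA) whose offspring follow the maximum entropy distribution with the same mixed moments, up to a fixed order $r$, as the selected points. The population is infinite, the start is uniform, and the best fraction $\rho$ is selected. The fitness is $\sum x_i^k$, and the moments are those of the $x_i^k$. In high dimension $n$ the outcome depends on the parity of $r$. For every even $r$ the mean fitness never improves by more than $O(k/n)$. For every odd $r\ge3$ the error is reduced by any fixed factor $\epsilon\le 1/2$ in $r\ln(n/k)/\ln(1/\rho)+O(1)$ generations, whereas the uniform distribution BGA needs order $n/k$. With the same start and selection, no algorithm that stays in the domain and preserves these moments saves more than a constant number of generations.

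## 1 Introduction

In the equation for the response to selection,

$$R(t)=b(t)\cdot I\cdot\sigma(t),$$

the heritability $b(t)$ is one whenever the offspring have the mean fitness of the selected points. For a given selection intensity $I$, progress then depends on how much standard deviation $\sigma$ the offspring distribution supplies.

Mühlenbein, Bendisch and Voigt [7] examined two such distributions on the functions $\sum x_i^k$. Their uniform distribution algorithm (UDBGA) reproduces the selected population exactly and needs order $n$ generations. For univariate marginals, their approximate analysis gives a coefficient of variation of order $1/\sqrt n$ in place of $1/n$. They proposed covariances and multivariate distributions as the next step.

We determine how far their results can be improved by reproducing all mixed moments up to a fixed order $r$. The offspring distribution is chosen by maximum entropy, as was done for schema frequencies in [8]. Equivalently, we study the cross-entropy method [2] for the exponential family with polynomial statistics. As in [7], the population is infinite and time is counted in generations.

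For exponential families the selection threshold is known to improve monotonically [1], but this gives neither a rate nor the limit. Normal distributions converge prematurely on a slope [3, 4]. So do skew-normal distributions of fixed skewness, if the variance is not amplified [9]. These analyses use a distribution of fixed shape, whose variance shrinks by a constant factor. With higher moments the shape changes in every generation and can be multimodal.

We show that, on the test functions of [7] in high dimension, every even order converges prematurely, whatever the truncation threshold. Every odd order $r\ge3$ reaches a fixed accuracy in logarithmic time and attains a general lower bound up to an additive constant.

Two ingredients come from elsewhere. Comparing distributions with equal moments by counting sign changes is classical [6]. Junk [5] studied how a maximum entropy density can satisfy its highest moment constraint by a small, distant mass. Our contribution is the behavior under repeated selection. All facts of this kind that we use are proved below.

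## 2 The maximum entropy BGA

Following [7], we minimize

$$f(x)=\sum_{i=1}^n x_i^k\qquad\text{on}\qquad S=\{x\mid x_i\ge0,\ f(x)\le1\},$$

where $k\ge1$ is an integer. Put $\alpha=n/k$ and assume $\alpha\ge2$. A *moment of order $j$* is the expectation of a monomial of total degree $j$ in $x_1^k,\dots,x_n^k$. For $k=1$, the moments up to order two amount to the means and covariances of the genes. Fix $r\ge1$ and $0<\rho<1$.

**MEBGA($r$)**

- **STEP0:** Let $t=0$ and let $p_0$ be the uniform density on $S$.
- **STEP1:** Condition $p_t$ on the fraction $\rho$ of the population with the smallest values of $f$.
- **STEP2:** Let $p_{t+1}$ be the density on $S$ of largest entropy whose moments up to order $r$ equal those of the selected points.
- **STEP3:** Increase $t$ by one and repeat from STEP1.

UDBGA preserves the moments of all orders, so it corresponds formally to $r=\infty$. We write $E_t$ for the expectation in generation $t$. The letters $c$ and $C$ denote positive constants that depend only on $r$ and $\rho$ and may change from line to line.

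**Lemma 1:** *The density $p_t$ exists and is unique. Its logarithm is a polynomial of degree at most $r$ in $f(x)$.*

**Proof:** Call a density radial if it is a function of $f$. Under a radial density, polar coordinates show that $x/f(x)^{1/k}$ is independent of $f(x)$, with a law that does not depend on the density. Each moment of order $j$ is therefore a fixed multiple of $E(f^j)$.

By induction the selected density is radial. Let $m$ be its expectation of $T=(f,\dots,f^r)$. For $\beta\ne0$ the function $\beta\cdot(T-m)$ has mean zero under this density and vanishes only on a null set. It is thus positive on a set of positive measure. Hence the convex function

$$\beta\mapsto\ln\int_S e^{\beta\cdot(T-m)}dx$$

tends to infinity along every ray and has a minimum. At the minimum, the density $p\propto e^{\beta\cdot T}$ satisfies $E(T)=m$. Being radial, it has all the required moments.

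Since $\ln p$ is a polynomial of degree at most $r$ in the $x_i^k$, any density $p'$ with these moments satisfies $\int p'\ln p=\int p\ln p$. The entropy of $p$ therefore exceeds that of $p'$ by $\int p'\ln(p'/p)$, which is positive unless $p'=p$ almost everywhere. □

It suffices to follow the scaled gain $y=\alpha(1-f)\in[0,\alpha]$. Let $q_t$ be its density and $\mu_t$ its mean, so that $E_t(f)=1-\mu_t/\alpha$. Initially

$$q_0(y)=(1-y/\alpha)^{\alpha-1},\qquad \int_b^\alpha q_0=(1-b/\alpha)^\alpha\le e^{-b},\qquad E_0(y^j)\le j!. \tag{1}$$

Define the threshold $a_t\in(0,\alpha)$ by $\int_{a_t}^\alpha q_t=\rho$. The selected density is $\tilde q_t=\rho^{-1}q_t\,1_{y>a_t}$. By Lemma 1,

$$q_{t+1}=\rho^{-1}q_t\,e^{-G_t} \tag{2}$$

for a polynomial $G_t$ of degree at most $r$. The difference $d_t=\tilde q_t-q_{t+1}$ satisfies

$$\int_0^\alpha g\,d_t=0\qquad\text{for every polynomial } g \text{ of degree at most } r. \tag{3}$$

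## 3 Computational complexity and a lower bound

**Definition:** *The $\epsilon$-computational complexity $t_\epsilon$ is the first $t$ with $E_t(f)\le\epsilon E_0(f)$. It is infinite if there is no such $t$.*

For UDBGA, Theorem 4 of [7] gives, up to rounding,

$$t_\epsilon=\alpha\,\frac{\ln(1/\epsilon)}{\ln(1/\rho)}. \tag{4}$$

The next theorem limits the possible improvement. It does not assume maximum entropy.

**Theorem 1.** *Let an infinite population algorithm start uniformly on $S$, stay in $S$, and use truncation selection with parameter $\rho$. Suppose that the offspring and the selected points always have the same first $r$ moments of the fitness. Then for $\epsilon\le1/2$*

$$t_\epsilon\ge\frac{r\ln(\alpha/2)-\ln r!}{\ln(1/\rho)}.$$

**Proof:** Since $y\ge0$, selection multiplies $E(y^r)$ by at most $1/\rho$. Generating the offspring leaves it unchanged. By (1) and Jensen's inequality, $\mu_t^r\le E_t(y^r)\le r!\,\rho^{-t}$. At time $t_\epsilon$ we have $\mu_t\ge\alpha/2$. □

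Each term of $f^j$ involves at most $j$ genes. The moment condition therefore holds for every offspring distribution that reproduces the $r$-variate marginals of the selected points.

## 4 The effect of one generation

We measure the part of the population beyond a level $b\ge0$ by

$$M_t(b)=E_t\big((y-b)_+^r\big).$$

The parity of $r$ enters through the following lemma.

**Lemma 2:** *There are numbers $\delta_t>0$ and $a_t<z_{t,1}<\dots<z_{t,r}<\alpha$ with*

$$G_t(y)=\delta_t\prod_{j=1}^r(z_{t,j}-y). \tag{5}$$

*Moreover,*

$$M_{t+1}(b)\le M_t(b)/\rho\qquad\text{if } r \text{ is even}, \tag{6}$$

$$M_{t+1}(b)\ge M_t(b)/\rho\qquad\text{if } r \text{ is odd and } a_t\le b. \tag{7}$$

**Proof:** The function $d_t$ is negative on $(0,a_t)$. By (2) it has the sign of $G_t$ on $(a_t,\alpha)$. If it changed sign at most $r$ times, a polynomial with simple zeros at the sign changes would contradict (3). The only possible sign changes are at $a_t$ and at no more than $r$ zeros of $G_t$. All of them must occur, which proves (5). In particular, $d_t$ has the sign of $(-1)^r\omega$, where

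$$\omega(y)=(y-a_t)\prod_{j=1}^r(y-z_{t,j}).$$

Let $\varphi$ be smooth with $\varphi^{(r+1)}\ge0$. Let $g$ be the polynomial of degree at most $r$ that interpolates $\varphi$ at the zeros of $\omega$. By the interpolation error formula, $(\varphi-g)\omega\ge0$. Now (3) gives $(-1)^r\int\varphi\,d_t\ge0$. By smoothing, this also holds for $\varphi=(y-b)_+^r$. For this function, $\int\varphi\,\tilde q_t\le M_t(b)/\rho$, with equality if $a_t\le b$. □

The next lemma shows that the zeros cannot lie beyond the region where the two densities have appreciable mass. Put $\eta=\frac12\min(\rho,\,1-\sqrt\rho)$.

**Lemma 3:** *Let $L\le\alpha$. Suppose that $\int_0^Lq_t\ge1-\eta$ and that $q_t\le H$ on $[0,L]$. Then $G_t(y_0)\ge\frac12\ln(1/\rho)$ for some $y_0\in[0,L]$, and*

$$\int_{z_{t,j}}^\alpha y^j\,|d_t|\ \ge\ c\,H^{-j}(HL)^{-r},\qquad 1\le j\le r. \tag{8}$$

**Proof:** We omit the index $t$. If there were no such $y_0$, then (2) would give $\rho=\int qe^{-G}\ge(1-\eta)\sqrt\rho>\rho$.

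Let $g(y)=(y-a)\prod_{i<j}(y-z_i)$. The product $gd$ has constant sign on $[0,z_j]$ and has integral zero on $[0,\alpha]$. Also $0\le g\le y^j$ for $y\ge z_j$. Hence

$$\int_{z_j}^\alpha y^j|d|\ \ge\ \int_{z_j}^\alpha|gd|\ \ge\ \frac12\int_0^\alpha|gd|.$$

Put $h=\rho/(8(r+1)H)$. Since $HL\ge1/2$, we have $h\le L$. Let $A$ consist of the points of $(a,L]$ at distance at least $h$ from $a,z_1,\dots,z_r$. Then

$$\int_Aq\ \ge\ \rho-\eta-2(r+1)hH\ \ge\ \rho/4.$$

For $y\in A$ we have $|g(y)|\ge h^j$. Since $|y_0-z_i|\le|y-z_i|+L$, we also have $|G(y)|\ge G(y_0)\,(h/(2L))^r$. Finally, on $A$,

$$|d|=\rho^{-1}q\,|1-e^{-G}|\ \ge\ \tfrac12\,q\min(1,|G|).$$

Integrating $|gd|$ over $A$ gives (8). □

By (1), the lemma applies at $t=0$ with $H=1$ and $L=\ln(1/\eta)$, provided $\alpha$ is large. We also need a lower bound on the response.

**Lemma 4:** *The sequence $\mu_t$ is increasing. If $\mu_t<\alpha/2$ and $|(\ln q_t)''|\le K$ on $[0,2\mu_t]$, then*

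$$\mu_{t+1}-\mu_t\ge c\min(\mu_t,K^{-1/2}).$$

**Proof:** Let $D=E_t|y-a_t|$. Since $\mu_{t+1}$ is the mean of $\tilde q_t$,

$$\mu_{t+1}-\mu_t=(\rho^{-1}-1)E_t(y-a_t)_++E_t(a_t-y)_+\ \ge\ cD>0.$$

We may assume $D<\mu_t/6$. As $|a_t-\mu_t|\le D$, the interval $[a_t-2D,a_t+2D]$ lies in $[\mu_t/2,3\mu_t/2]$. Its probability is at least $1/2$, so it contains a point where $q_t\ge1/(8D)$.

From this point move a distance $w=\min(\mu_t/2,K^{-1/2})$ in a direction in which the initial derivative of $\ln q_t$ is nonnegative. By Taylor's formula, $q_t\ge e^{-1/2}/(8D)$ along the way. Since $q_t$ has integral one, $D\ge e^{-1/2}w/8$. □

## 5 Odd orders

For odd $r\ge3$, the first offspring generation already has mass at least $c\alpha^{-r}$ close to the optimum. Inequality (7) makes this part grow until it takes over.

**Theorem 2.** *Let $r\ge3$ be odd. There is a constant $C=C(r,\rho)$ such that for $\alpha\ge C$ and $C\alpha^{2-r}\ln\alpha\le\epsilon\le1/2$, MEBGA($r$) satisfies*

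$$\left|\,t_\epsilon-\frac{r\ln\alpha}{\ln(1/\rho)}\,\right|\le C.$$

**Proof:** The lower bound is Theorem 1. For the upper bound write $z_j=z_{0,j}$. Both $\tilde q_0$ and $q_1$ have $r$-th moment at most $r!/\rho$. So (8) with $j=r-1$ gives

$$c\le\int_{z_{r-1}}^\alpha y^{r-1}(\tilde q_0+q_1)\le\frac{2\,r!}{\rho\,z_{r-1}}.$$

Thus $z_1,\dots,z_{r-1}\le C$. The point $y_0$ of Lemma 3 satisfies $y_0\le C$ and $G_0(y_0)\ge c$. Since $z_r<\alpha$, equation (5) implies $\delta_0\ge c/\alpha$.

Beyond $z_r$ we have $d_0<0$, and hence $|d_0|\le q_1$. Now (8) with $j=r$ gives

$$\int_{z_r}^\alpha q_1\ge c\,\alpha^{-r}. \tag{9}$$

To locate this mass, write $z_r=\alpha(1-\theta)$. The interval $[\alpha(1-\theta/2),\alpha]$ has probability $(\theta/2)^\alpha$ under $q_0$. For large $\alpha$ we have on this interval

$$-G_0(y)\ge\delta_0\,(\alpha/4)^{r-1}\,\alpha\theta/2\ge c\,\alpha^{r-1}\theta.$$

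As $q_1\ge q_0e^{-G_0}$ and $q_1$ has integral one, we obtain $c\,\alpha^{r-1}\theta\le\alpha\ln(2/\theta)$. Either $\theta\le\alpha^{2-r}$ or $\ln(2/\theta)\le C\ln\alpha$. In both cases

$$\theta\le\theta_*:=C\alpha^{2-r}\ln\alpha.$$

Let $4\theta_*\le\epsilon\le1/2$ and $b=\alpha(1-\epsilon/2)$. Then $z_r-b\ge\alpha\epsilon/4$, so (9) gives $M_1(b)\ge c\epsilon^r$. If $a_1,\dots,a_{t-1}\le b$, then (7) gives

$$c\,\epsilon^r\rho^{-(t-1)}\le M_t(b)\le(\alpha\epsilon/2)^r.$$

Hence $a_\tau>b$ for some $\tau\le r\ln\alpha/\ln(1/\rho)+C$. All points selected in generation $\tau$ have $f<\epsilon/2$. Since $E_0(f)=\alpha/(\alpha+1)\ge1/2$, we get $t_\epsilon\le\tau+1$. □

So, up to a bounded number of generations, halving the error takes as long as reducing it by the factor $C\alpha^{2-r}\ln\alpha$.

For higher accuracy we use restarts. A *restart* replaces STEP2 by one step of UDBGA. The convex hull of the selected points becomes the new domain, and the offspring are uniform on it.

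**Corollary:** *Let $r\ge3$ be odd. For large $\alpha$ there is a period $T=T(\alpha,r,\rho)$ such that MEBGA($r$), restarted every $T$ generations, satisfies*

$$t_\epsilon\le\frac{r\ln\alpha}{\ln(1/\rho)}+\Big(\frac{r}{r-2}+o(1)\Big)\frac{\ln(1/\epsilon)}{\ln(1/\rho)}+C$$

*for all $0<\epsilon<1$. The term $o(1)$ refers to $\alpha\to\infty$ and does not depend on $\epsilon$.*

**Proof:** Take $T=\tau+1$, where $\tau$ belongs to the accuracy $4\theta_*$ in the preceding proof. The new domain is $\{x\in S\mid f(x)\le u\}$ for some $u\le2\theta_*$. It is a scaled copy of $S$, and the algorithm commutes with scaling. Each period therefore multiplies the mean fitness by $u$. This gives

$$t_\epsilon\le T+T\,\frac{\ln(1/\epsilon)}{\ln(1/(2\theta_*))},$$

and the denominator is $(r-2+o(1))\ln\alpha$. □

The factor $\alpha=n/k$ in (4) has thus been replaced by a bounded one.

The order $r=1$ behaves differently. Its rate agrees with the coefficients of variation found in [7] for univariate marginals. Let $I_\rho$ be the selection intensity of the normal distribution.

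**Theorem 3.** *For fixed $0<\epsilon<1$ and $\alpha\to\infty$, MEBGA(1) satisfies*

$$t_\epsilon=(1+o(1))\,\sqrt\alpha\,\ln(1/\epsilon)/I_\rho.$$

**Proof:** Here $|(\ln q_t)''|=|(\ln q_0)''|\le4/\alpha$ on $[0,\alpha/2]$. By Lemma 4, the first time $t_0$ with $\mu_{t_0}\ge\sqrt\alpha\ln\alpha$ is $O(\ln\alpha)$. Since $\mu_{t+1}\le\mu_t/\rho$, we still have $E_{t_0}(f)=1-o(1)$.

By (2) and (5), the fitness in generation $t\ge1$ has density proportional to $u^{\alpha-1}e^{-\alpha u/m}$ on $[0,1]$, for some $m=m_t>0$. This is a gamma distribution with mean $m$, conditioned on $u\le1$.

Let $m_*=1-\ln\alpha/(2\sqrt\alpha)$. For $m\le m_*$, the cut at $1$ lies at least $\frac12\ln\alpha$ standard deviations above $m$. Uniformly in such $m$, the variable $\sqrt\alpha(f-m)/m$ therefore tends to a standard normal variable and has bounded second moment. For $m_t\le m_*$ it follows that

$$E_t(f)=m_t\big(1+o(\alpha^{-1/2})\big),\qquad E_{t+1}(f)=m_t\big(1-(I_\rho+o(1))\alpha^{-1/2}\big).$$

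The conditioned mean increases with $m$, and at $m=m_*$ it exceeds $1-\ln\alpha/\sqrt\alpha$. Hence $m_t\le m_*$ for all $t\ge t_0$. Each of these generations multiplies the mean fitness by $1-(I_\rho+o(1))/\sqrt\alpha$. □

## 6 Even orders

For even $r$, each generation increases the leading coefficient $\lambda_t$ of the polynomial $-\ln(q_t/q_0)$, which makes the good tail thinner. The idea of the proof is that a population confined to a bounded region must have $\lambda_t$ at least of order $t^2$. This outweighs the factor $\rho^{-t}$ that the tail gains from selection, and so keeps the population confined.

**Theorem 4.** *Let $r\ge2$ be even. There is a constant $C=C(r,\rho)$ such that MEBGA($r$) satisfies*

$$E_t(f)\ge1-C\,\frac kn\qquad\text{for all } t\ge0.$$

*In particular, $t_\epsilon=\infty$ for every $\epsilon<1-Ck/n$.*

**Proof:** We must show $\mu_t\le C$. Since $\mu_t\le\alpha$, we may assume that $\alpha$ is large. For $t\ge1$ put

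$$\lambda_t=\sum_{s<t}\delta_s,\qquad B_t=\max(1,z_{0,r},\dots,z_{t-1,r}),\qquad \Gamma_t=\lambda_tB_t^r.$$

These sequences are nondecreasing. As $r$ is even, $0\le d_t\le q_t/\rho$ beyond $z_{t,r}$.

*The first generation.* By (8) and (1),

$$c\le\int_{z_{0,r}}^\alpha y^rq_0\le\frac{(r+1)!}{z_{0,r}}.$$

Thus $B_1\le C$. The inequality $G_0(y_0)\ge c$ of Lemma 3 then gives $\delta_0\ge c$. Hence $\Gamma_t\ge\lambda_t\ge c$ for all $t\ge1$.

*The tail.* For $s<t$, the polynomial $G_s$ is increasing on $[B_t,\alpha]$ and is at least $\delta_s(y-B_t)^r$ there. By (2),

$$q_t(y)\le\rho^{-t}q_0(y)\,e^{-\lambda_t(y-B_t)^r},\qquad y\ge B_t. \tag{10}$$

The ratio $q_t/q_0$ is decreasing on this interval. So the conditional mean of $y-B_t$, given $y>B_t$, is at most its value under $q_0$, which is $(\alpha-B_t)/(\alpha+1)<1$. Therefore

$$\mu_t\le2B_t. \tag{11}$$

*The growth of the leading coefficient.* Call $t\ge1$ *admissible* if $B_t\le\eta\alpha/8$. Let $t$ be admissible and put $L=2B_t/\eta$, so that $2L\le\alpha/2$. On $[0,2L]$ the first two derivatives of $\ln q_0$ are at most $2$ in absolute value. All zeros of $G_0,\dots,G_{t-1}$ lie in this interval. By (2) and (5), we have on $[0,2L]$, for every $s\le t$,

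$$|(\ln q_s)'|\le K_1:=C\lambda_tB_t^{r-1},\qquad |(\ln q_s)''|\le K_2:=C\lambda_tB_t^{r-2}.$$

We take $C$ so large that $K_1,K_2\ge4$. For $s<t$ we have $1/2\le\mu_s\le2B_t\le L$. Lemma 4 therefore gives $\mu_{s+1}-\mu_s\ge cK_2^{-1/2}$. Summing over $s<t$ and using (11), we obtain

$$t\le CB_tK_2^{1/2}\le C\,\Gamma_t^{1/2}. \tag{12}$$

*The mass beyond the last zero.* Let $t$ still be admissible. By (11) and Markov's inequality, $\int_0^Lq_t\ge1-\eta$. For $y\le L$, integration over $[y,y+1/K_1]$ shows that $q_t(y)\le H:=eK_1$. Since $H^2L\le C\Gamma_t^2$, inequality (8) with $j=r$ gives

$$\int_{z_{t,r}}^\alpha y^rq_t\ge c\,\Gamma_t^{-2r}. \tag{13}$$

*The movement of the last zero.* Let $1\le s\le t$, where $t$ is admissible and $\lambda_t\le2\lambda_s$. Put $\ell=\lambda_s^{-1/r}$ and write $z_{t,r}=B_s+2w$. We claim that

$$w\le C\sqrt{\ell B_t}. \tag{14}$$

Since $\ell\le C$ and $B_t\ge1$, this holds if $w\le\ell$. Otherwise put $b=B_s+w$. For $y\ge z_{t,r}$ we have

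$$\frac{y}{y-b}\le2+\frac{B_s}{w}\le2+\frac{B_t}{\ell}\le C\,\Gamma_t^{1/r}.$$

We now use (13), then (6), and then (10) at time $s$ together with (1):

$$c\,\Gamma_t^{-2r-1}\ \le\ M_t(b)\ \le\ \rho^{-(t-s)}M_s(b)\ \le\ r!\,\rho^{-t}e^{-(w/\ell)^r}.$$

Take logarithms. By (12) and $c\le\Gamma_t\le2(B_t/\ell)^r$,

$$(w/\ell)^r\le C+t\ln(1/\rho)+(2r+1)\ln\Gamma_t\le C\,\Gamma_t^{1/2}\le C\,(B_t/\ell)^{r/2}.$$

This proves (14).

The claim applies to every time between $s$ and $t$. Hence $B_{t+1}-B_s\le C\sqrt{\ell B_{t+1}}$. Dividing by $\sqrt{B_{t+1}}+\sqrt{B_s}$ gives

$$\sqrt{B_{t+1}}\le\sqrt{B_s}+C\lambda_s^{-1/(2r)}. \tag{15}$$

*Summation.* Let $s_0=1$, and let $s_{i+1}$ be the first time with $\lambda_{s_{i+1}}>2\lambda_{s_i}$, if there is one. Given an admissible $t$, let $s_m$ be the last of these times not exceeding $t$. Apply (15) to the pairs $(s_i,s_{i+1}-1)$ for $i<m$ and to the pair $(s_m,t)$. This yields

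$$\sqrt{B_{t+1}}\le\sqrt{B_1}+C\sum_{i\ge0}(2^i\lambda_1)^{-1/(2r)}\le C_*,$$

where $C_*\ge\sqrt{B_1}$ depends only on $r$ and $\rho$.

If $\alpha\ge8C_*^2/\eta$, then $t=1$ is admissible, and so is the successor of every admissible time. All times are therefore admissible, and (11) gives $\mu_t\le2C_*^2$. □

**Example 1:** Let $k=1$, $\rho=1/2$ and $n$ be large, and fix $\epsilon\le1/2$. UDBGA needs about $n\log_2(1/\epsilon)$ generations. Reproducing the means alone takes order $\sqrt n$ generations. With the covariances added, the mean fitness stays above $1-O(1/n)$ forever. With the third moments added as well, the complexity is $3\log_2n+O(1)$. Adding the fourth moments brings back premature convergence.

**Example 2:** Let $f(x)=(x-x^*)^TA(x-x^*)$ with $A$ positive definite, and let $S$ be the ellipsoid $f\le1$. Start uniformly on $S$, and reproduce the ordinary moments of $x$ up to order $2r$ or $2r+1$. Under a radial density the odd moments of $x-x^*$ vanish, and those of order $2j$ are fixed multiples of $E(f^j)$. The proof of Lemma 1 applies, and (1)–(3) hold with $\alpha=n/2$. Theorems 2–4 therefore carry over. For large $n$ and fixed $\epsilon\le1/2$, means and covariances need order $\sqrt n$ generations. Moments up to order four lead to premature convergence, and moments up to order six need order $\ln n$ generations.

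## 7 Conclusion and outlook

Table 1 collects the results. On these test functions, performance is not monotone in the amount of information taken from the selected points. It alternates with the order, because the parity decides whether the offspring distribution makes the good tail heavier or lighter.

| Offspring distribution | $t_\epsilon$ |
|---|---|
| uniform (UDBGA, [7]) | $\alpha\ln(1/\epsilon)/\ln(1/\rho)+O(1)$ |
| maximum entropy, $r=1$ | $(1+o(1))\sqrt\alpha\,\ln(1/\epsilon)/I_\rho$ |
| maximum entropy, $r=2,4,6,\dots$ | $\infty$ |
| maximum entropy, $r=3,5,7,\dots$ | $r\ln\alpha/\ln(1/\rho)+O(1)$ |
| any distribution on $S$ preserving the moments up to order $r$ | at least $r\ln\alpha/\ln(1/\rho)-O(1)$ |

**Table 1.** Generations needed by an infinite population ($r$, $\rho$ and $\epsilon\le1/2$ fixed, $\alpha=n/k\to\infty$)

The analysis assumes exact moments and a start that is uniform on a sublevel set of the fitness. It ignores the cost of computing and sampling the distribution. The mass in (9) is only polynomially small, but we have not shown that a population of polynomial size follows the infinite one. It also remains open whether the same alternation occurs when the complete $r$-variate marginals are reproduced.
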